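# BIAS COMPLEMENTARITY IS NECESSARY, UP TO LOGARITHMS, FOR BILINEAR FUNCTIONALS OVER SOLID CLASSES IN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: Necessity of Bias Complementarity

**SUMMARY**

Bias corrected and doubly robust estimators of $\int ab$ are accurate when a product of two smoothing biases is small. We prove a converse. Let $a$ and $b$ be observed in independent Gaussian white noises of level $n^{-1/2}$. Let the pair lie in any bounded class that has polynomially decaying tails in a given basis and is solid, meaning that coefficients may be shrunk or changed in sign. Convexity is not required. Up to logarithmic factors and a term of order $1/n$, the smallest worst case remainder of any estimator is attained by a cross-fitted series estimator with data-selected terms. This gives a necessary and sufficient product bias condition for efficient estimation with a polynomially small remainder. To the same accuracy, a single estimator is optimal over polynomially many such classes at once. The two first steps may have to be tuned jointly. We give a model where efficient estimation is possible, but no pair of separately trained first steps with bounded risk yields a $\sqrt n$-consistent cross-fitted doubly robust estimator.

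*Key words and phrases.* Bias complementarity, double robustness, undersmoothing, series estimation, minimax risk, adaptation.

## 1. Introduction

Many semiparametric parameters are integrals of a product of two unknown functions. The average density is one example, and the same structure underlies expected conditional covariances and average treatment effects. Newey, Hsieh, and Robins (1998) showed that a bias correction can make the bias of the functional estimator an integral of the product of two nonparametric biases. They called this bias complementarity, and noted that series estimators have it automatically. For functions with $s$ and $t$ derivatives in $r$ dimensions it gives $\sqrt n$-consistency when $s+t\ge r/2$. For the average density that condition is minimal (Bickel and Ritov, 1988).

This leaves a basic question. Is the method optimal only for certain smoothness classes, or must it succeed whenever any method does? We answer the question in the Gaussian white noise model, for all bounded classes that are solid in a common basis and can be approximated by polynomially many coordinates. These include the coefficient bodies of Hölder, Sobolev, and Besov spaces, classes with mixed smoothness, and approximately sparse, group sparse, and tree sparse classes. Unions of these are allowed, as are restrictions linking the two functions.

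There are three results. First, for each such class, a series estimator with data-selected terms attains the minimax remainder, up to logarithms and a term of order $1/n$. Thus the existence of an accurate estimator of any form implies that a set of terms with small product bias can be found from the data. Second, the selection can adapt to polynomially many classes, which need not be nested. Third, the two functions cannot always be handled separately. The common practice of training a learner for each and combining them in a doubly robust formula (Chernozhukov et al., 2018) can lose a power of $n$. This is so for all learners with bounded risk, however they are undersmoothed.

Earlier sharp results for bilinear functionals concern particular classes. Robins et al. (2009) give lower bounds for Hölder classes. Newey and Robins (2018) and McGrath and Mukherjee (2022) show how cross-fitting and tuning of series estimators attain optimal rates there. Bradic et al. (2019) find a different threshold under approximate sparsity. Balakrishnan, Kennedy, and Wasserman (2023) and Gu et al. (2026) study models defined by the accuracy of black box learners. These papers treat sampling models, while we treat white noise and leave the class general.

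Solid classes go back to Donoho, Liu, and MacGibbon (1990). The related functional $\int a^2$ is studied by Donoho and Nussbaum (1990), Laurent and Massart (2000), who use model selection, and Cai and Low (2005). Jia and Polyanskiy (2025) relate testing to estimation for convex orthosymmetric classes. Lower bounds for $\int a^2$ come from signals that cannot be distinguished from zero. That approach does not suffice for $\int ab$, because either function may be easy to detect and may reveal where the product is located.

Section Two gives the model and the main theorems. Section Three describes the selection rule. Section Four treats separately trained first steps, and Section Five concludes. Proofs are in the Appendix.

## 2. Product Bias and Minimax Risk

Identify $a$ and $b$ with their coefficients in an orthonormal basis. Write $\theta=(a,b)$ and $\|\theta\|^2=\|a\|^2+\|b\|^2$. The data are $Z=(X,Y)$, where

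$$(2.1)\qquad X_j=a_j+W_j/\sqrt n,\qquad Y_j=b_j+W_j'/\sqrt n,\qquad j=1,2,\ldots,$$

the $W_j,W_j'$ are independent standard normal, and $n\ge 8$. The functional and its influence function term are

$$\mu(\theta)=\langle a,b\rangle,\qquad \Lambda(\theta)=\langle b,X-a\rangle+\langle a,Y-b\rangle\sim N(0,\|\theta\|^2/n).$$

For a set $S$ of indices, $\theta_S$ is obtained by setting $a_j=b_j=0$ for $j\notin S$. Procedures may be randomized.

**Assumption 1:** $\Theta$ is nonempty and $\|\theta\|\le1$ on $\Theta$. Also $\Theta$ is solid: if $(a,b)\in\Theta$ and $|a_j'|\le|a_j|$, $|b_j'|\le|b_j|$ for all $j$, then $(a',b')\in\Theta$.

**Assumption 2:** For a positive integer $N$, $\sum_{j>N}(a_j^2+b_j^2)\le1/n$ on $\Theta$.

Both $\Theta$ and $N$ may depend on $n$, and only $\log N$ enters the bounds. By polynomially decaying tails we mean that $N$ can be taken to be a fixed power of $n$.

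The minimax risk and the minimax remainder are

$$R_n(\Theta)=\inf_{\hat\mu}\sup_{\Theta}E|\hat\mu-\mu|,\qquad Q_n(\Theta)=\inf_{\hat\mu}\sup_{\Theta}E|\hat\mu-\mu-\Lambda|,$$

where the infima are over all estimators. They differ by at most $n^{-1/2}$. We say that efficient estimation is possible when $Q_n=o(n^{-1/2})$.

### 2.1 Series Estimators

For a fixed finite set $S$, the series estimator $\hat\mu_S=\sum_{j\in S}X_jY_j$ satisfies

$$(2.2)\qquad \hat\mu_S-\mu-\Lambda=-\sum_{j\notin S}a_jb_j+\frac1n\sum_{j\in S}W_jW_j'-\frac1{\sqrt n}\sum_{j\notin S}(b_jW_j+a_jW_j').$$

The first term is the product bias in equation (3.3) of Newey, Hsieh, and Robins (1998), with projection on $S$ as the smoother. The sizes of the three terms add up to

$$L_n(S,\theta)=|\mu(\theta_{S^c})|+\frac{\sqrt{|S|}}{n}+\frac{\|\theta_{S^c}\|}{\sqrt n}.$$

A selection rule $\hat S(Z)$ chooses a finite set from the data. Define

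$$B_n(\Theta)=\inf_{\hat S}\sup_\Theta E\,L_n(\hat S,\theta).$$

Cross-fitting turns a rule into an estimator. By adding and subtracting an independent copy of the noise, form independent observations $Z^+$ and $Z^-$ with mean $\theta$, coordinate variance $2/n$, and average $Z$. Let $S^\pm=\hat S(Z^\pm/\sqrt2)$ and

$$(2.3)\qquad \tilde\mu=\frac12\sum_{j\in S^+}X_j^-Y_j^-+\frac12\sum_{j\in S^-}X_j^+Y_j^+.$$

Apply (2.2) to each half, conditionally on the other. This gives

$$(2.4)\qquad E_\theta|\tilde\mu-\mu-\Lambda|\le 2E_{\theta/\sqrt2}\,L_n(\hat S,\theta/\sqrt2).$$

Since $\theta/\sqrt2\in\Theta$, it follows that $Q_n\le2B_n$. This is the familiar sufficiency of a small product bias.

### 2.2 The Converse

**Theorem 2.1:** *There is an absolute constant $C$ such that, in model (2.1) under Assumptions 1 and 2,*

$$\tfrac12Q_n(\Theta)\le B_n(\Theta)\le C\{\log(nN)\}^8\{Q_n(\Theta)+1/n\}.$$

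In particular, $R_n+n^{-1/2}$ and $B_n+n^{-1/2}$ agree up to a logarithmic factor. Where $\sqrt n$-consistency is impossible, the theorem says that (2.3) nearly attains the minimax rate. Where efficiency is possible, it says that (2.3) nearly attains the best remainder rate. The following is immediate.

**Corollary 2.2:** *Suppose Assumptions 1 and 2 hold with $\log N=O(\log n)$. Then $Q_n(\Theta)=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$ if and only if there are $\eta>0$ and selection rules such that, uniformly on $\Theta$,*

$$E\Big|\sum_{j\notin\hat S}a_jb_j\Big|=O(n^{-1/2-\eta}),\qquad E|\hat S|^{1/2}=O(n^{1/2-\eta}),\qquad E\|\theta_{\hat S^c}\|=O(n^{-\eta}).$$

The last two conditions ask only for polynomial consistency of the series estimators. The number of terms may be nearly $n$, so heavy undersmoothing is allowed.

### 2.3 Many Models at Once

An investigator seldom knows which restriction on $(a,b)$ is correct. Because nearly optimal estimators for different classes have a common form, they can be combined.

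**Theorem 2.3:** *In model (2.1), let $\Theta_1,\ldots,\Theta_K$ satisfy Assumptions 1 and 2 with the same $N$. There is one selection rule such that, for every $k$,*

$$\sup_{\Theta_k}E\,L_n(\hat S,\theta)\le C\{\log(nNK)\}^8\{Q_n(\Theta_k)+1/n\},$$

*where $C$ is absolute. The remainder of (2.3) obeys the same bound with $2C$ in place of $C$.*

This is a general form of multiple robustness. Suppose $N$ and $K$ are polynomial in $n$ and $\max_kQ_n(\Theta_k)=O(n^{-1/2-\epsilon})$. Then one estimator is efficient whenever at least one of the $K$ models is correct.

Some structure such as solidity is needed. The classes $\{0\}$ and $\{(a,a):a\in\mathbb R^N,\ \|a\|^2=1/2\}$ each have $R_n=0$. For $N=n^3$, however, $\mu$ cannot be estimated consistently on their union. Indeed, the mixture over $a_j=\pm(2N)^{-1/2}$ has chi-square divergence $\cosh(n/N)^N-1\to0$ from pure noise.

## 3. Constructing the Selection Rule

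In this section we keep $N$ coordinates and rescale, so that "unit noise" refers to (2.1) with $\sqrt n$ replaced by one. The rule first learns a collection of candidate sets and then chooses among them.

A *library of complexity* $\Delta\ge1$ consists of families $\mathcal L_d$ of subsets of $\{1,\ldots,N\}$, one for each $d\in\{1,2,4,\ldots\}$ with $d\le\Delta$. Each family contains the empty set, and

$$(3.1)\qquad |\mathcal L_d|\le e^d,\qquad |S|\le\Delta^2/d\quad\text{for }S\in\mathcal L_d.$$

A *member* of the library is a union $\bigcup_dS_d$ with $S_d\in\mathcal L_d$. It has at most $2\Delta^2$ elements. A library may offer a few large sets, as is appropriate under smoothness, together with many small sets, as is appropriate under sparsity. The arrangement by scales is modeled on generic chaining (Talagrand, 2005).

**Theorem 3.1:** *Let $\Gamma\subset\mathbb R^N\times\mathbb R^N$ be solid with $\|\theta\|^2\le n$ on $\Gamma$, and let $\ell\ge\log(nN)$. Suppose that under unit noise some estimator $T$ has $\sup_\Gamma E|T-\mu-\Lambda|\le q$, where $1\le q\le2n$. Let $\Gamma_1$ consist of the elements of $\Gamma$ with all coordinates in $[-1,1]$. Then, for an absolute constant $C$:*

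*(a) $\sum_j\{\min(a_j^2,1)+\min(b_j^2,1)\}\le Cq^2$ on $\Gamma$.*

*(b) From an observation with noise standard deviation $1/(2\ell)$ one can construct a library of nonrandom complexity $\Delta\le C\ell^5q$ with the following property. For every $\theta\in\Gamma_1$, with probability at least $1-4/n$, some member $S$ satisfies $\sum_{j\notin S}|a_jb_j|\le C\ell q$.*

This is the main step. The absolute values of the data carry no information on whether the signs of $a_j$ and $b_j$ agree. Conditionally on those absolute values, estimating $\mu$ requires detecting a positive drift in the signs of the $X_jY_j$. We show that such detection is possible only if the drift is concentrated on some set from a short, data-dependent catalog. Catalogs computed from many noisy copies of the data are then pooled to cover nearly all of the product.

The detection argument uses the truncated second moment method (see Ingster and Suslina, 2003). The idea of indexing large sets by short sequences of coordinates is borrowed from hypergraph containers (Balogh, Morris, and Samotij, 2015; Saxton and Thomason, 2015), and is related to the spread measures of Frankston et al. (2021).

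The choice within a library uses pairwise comparisons, in the manner of Goldenshluger and Lepski (2011). Suppose there are $K$ libraries, with complexities $\Delta_k$ and sets of members $\mathcal S_k$. Let $V(D)=\sum_{j\in D}X_jY_j$ and $P_k=C_2\Delta_k(\ell+\log\Delta_k)$. Choose $\hat k$ and $\hat S\in\mathcal S_{\hat k}$ to minimize

$$(3.2)\qquad P_k+\max_{k',\,S'\in\mathcal S_{k'}}\big(|V(S'\setminus S)|-P_k-P_{k'}\big)_+ .$$

**Theorem 3.2:** *Suppose the libraries are fixed, the noise is unit, all coordinates of $\theta$ lie in $[-1,1]$, $\ell\ge\log(nK)$, and $C_2$ is a large enough absolute constant. With probability at least $1-1/n$, for every $k$ and $S\in\mathcal S_k$,*

$$|\mu(\theta_{\hat S^c})|+|\hat S|^{1/2}\le5\Big(P_k+\sum_{j\notin S}|a_jb_j|\Big).$$

Criterion (3.2) uses the signed products $X_jY_j$, so the terms chosen for one function depend on the data for the other. The next section shows that such dependence can be essential.

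## 4. Separately Trained First Steps

The doubly robust estimator is

$$(4.1)\qquad \langle\hat a,Y\rangle+\langle X,\hat b\rangle-\langle\hat a,\hat b\rangle.$$

Suppose $\hat a$ is trained only on observations of $a$ and $\hat b$ only on observations of $b$. Suppose also that $\hat a$, $\hat b$, and the evaluation data in (4.1) are mutually independent. The bias of (4.1) is then $-\langle E\hat a-a,E\hat b-b\rangle$, and averaging over exchangeable folds leaves it unchanged. For Hölder classes, suitably tuned estimators of this kind are minimax (McGrath and Mukherjee, 2022).

Arrange the coordinates in levels $l=1,2,\ldots$ of size $J=2^l$, as for a wavelet basis. Divide level $l$ into $2^{\lfloor\gamma l\rfloor}$ equal blocks. Let $\mathcal A$ be the class with $|a_j|\le c_0J^{-s-1/2}$ at each level. Let $\mathcal B$ be the class with $|b_j|\le c_0J^{-t-1/2}$ and with $b$ nonzero in at most one block per level. Here $0<c_0\le1$ is fixed so that Assumption 1 holds for $\mathcal A\times\mathcal B$. The indices $s$ and $t$ play the role of smoothness divided by dimension. Thus $a$ may be rough everywhere, while the fine detail of $b$ occupies small regions whose locations are unknown.

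**Theorem 4.1:** *In model (2.1), let $s,t>0$, $0<\gamma<1$, and $u=s+t+\gamma$ satisfy*

$$(4.2)\qquad (1-\gamma)/2<u<1/2,\qquad 4s+3\gamma<1.$$

*There is $\epsilon>0$ such that the following hold for $\Theta=\mathcal A\times\mathcal B$.*

*(a) $Q_n(\Theta)=O(n^{-1/2-\epsilon})$.*

*(b) If $\hat a=\hat a(X)$ and $\hat b=\hat b(Y)$ satisfy $\sup_\Theta E(\|\hat a\|^2+\|\hat b\|^2)=O(1)$, then for large $n$,*

$$\sup_\Theta|\langle E\hat a-a,E\hat b-b\rangle|\ge n^{-1/2+\epsilon}.$$

*(c) If $\hat S\subset S_1(X)\cup S_2(Y)$, where $|S_1|$ and $|S_2|$ are at most a constant times $n$, then $\sup_\Theta|E\mu(\theta_{\hat S^c})|\ge n^{-1/2+\epsilon}$ for large $n$.*

For example, (4.2) holds with $s=.05$ and $t=\gamma=.2$. The learners in (b) may be nonlinear, may know both classes, and may be tuned for this functional. Learners using part of the data are included as randomized procedures. Part (c) covers the union of two separately selected sets, which is the principle behind double selection (Belloni, Chernozhukov, and Hansen, 2014).

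At the relevant level, the active block cannot be located from $X$ alone or from $Y$ alone. When that block causes a large bias, it can be located from their products. Joint tuning has been advocated by van der Laan and Gruber (2010) and Cui and Tchetgen Tchetgen (2024). Here it determines whether $\sqrt n$-consistency is attained.

## 5. Conclusion

For the inner product of two functions in white noise, over any bounded solid class with polynomially decaying tails, bias complementarity accounts for the minimax rate up to logarithms. It suffices to select series terms, cross-fit, and sum. Adaptation to polynomially many such classes costs only logarithms, but selection may have to use both sets of observations jointly.

There are several limitations. The logarithmic factor leaves boundary cases such as $s+t=r/2$ undecided. The library is obtained from a minimax argument, so we give neither a closed form for the rate nor a fast algorithm for a general class. The proof also uses the sign symmetry of Gaussian noise, and it does not cover regression with an unknown design density.

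## Appendix: Proofs of Theorems

The letters $C$ and $c$ denote positive constants whose values may change. They are absolute except in the proof of Theorem 4.1. We write $[N]=\{1,\ldots,N\}$, $y(S)=\sum_{j\in S}y_j$, and $\circ$ for the coordinatewise product. Note that $\ell>2$.

**Proof of Theorem 3.1(a):** Fix $(a,b)\in\Gamma$ and put $x_j=\min(|a_j|,1)$. Draw independent uniform signs $\varepsilon$ and use the parameter $(\varepsilon\circ x,0)\in\Gamma$. Then $\mu+\Lambda=\langle\varepsilon\circ x,Y\rangle$. Let $\varepsilon'$ be an independent draw from the posterior of $\varepsilon$, which depends only on $X$. The triangle inequality gives $E|\langle(\varepsilon-\varepsilon')\circ x,Y\rangle|\le2q$. Since $Y$ is standard normal and independent of $(\varepsilon,\varepsilon')$, we get $E\|(\varepsilon-\varepsilon')\circ x\|\le Cq$.

Also $E(\varepsilon_j-\varepsilon_j')^2=2E\{1-\tanh^2(x_jX_j)\}\ge c$, because $|x_jX_j|\le1+|W_j|$. Hence

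$$c\|x\|^2\le E\|(\varepsilon-\varepsilon')\circ x\|^2\le2\|x\|\,E\|(\varepsilon-\varepsilon')\circ x\|\le Cq\|x\|.$$

The same argument applies to $b$. QED.

It follows that

$$(\mathrm A.1)\qquad \|\theta\|\le Cq\quad\text{and}\quad E|T-\mu|\le Cq\qquad\text{on }\Gamma_1.$$

Put $\delta=C_0\ell q$, where the absolute constant $C_0\ge1$ is fixed in Lemma A.2. Then $\log\delta\le C\ell$. A *catalog* is a collection of entries $(m,S)$, with $m$ an integer in $[1,6\delta]$ and $S\subset[N]$, having at most $N^m$ entries for each $m$. There are finitely many catalogs. The *price* of an entry is

$$\kappa(m,S)=\sqrt{m|S|}+m.$$

A catalog *serves* a vector $y\ge0$ if it has an entry with $\kappa(m,S)\le C_1\ell\,y(S)$. The constant $C_1$ is fixed in the next lemma. The choice of $C_0$ will not depend on it.

**Lemma A.1:** *Let $\pi$ be a probability distribution on a finite set $\mathcal Y\subset\{y\in[0,1]^N:\|y\|_1\le\delta\}$. There is a catalog such that the set $\mathcal U\subset\mathcal Y$ of vectors it does not serve satisfies*

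$$\sum_{y,y'\in\mathcal U}\pi(y)\pi(y')e^{\langle y,y'\rangle}\le2.$$

**Proof:** Let $\mathcal E(\nu)=\sum_{y,y'}\nu(y)\nu(y')e^{\langle y,y'\rangle}$. Choose $\nu$ to maximize $4\nu(\mathcal Y)-\mathcal E(\nu)$ subject to $0\le\nu\le\pi$. Put $\phi(y)=\sum_{y'}\nu(y')e^{\langle y,y'\rangle}$. The first order conditions give $\phi(y)\le2$ where $\nu(y)>0$, and $\phi(y)\ge2$ where $\nu(y)<\pi(y)$. In particular $\mathcal E(\nu)\le2$. It suffices to serve every $y$ with $\phi(y)\ge2$, since then $\nu=\pi$ on $\mathcal U$.

For a finite sequence $I$ of indices, with repetitions allowed, let $y^I$ be the product of the corresponding coordinates of $y$. Put $D(I)=\sum_{y'}\nu(y')y'^I$. When $D(I)>0$, let $w^I\in[0,1]^N$ be the mean of the probability distribution $\nu_I(y')=\nu(y')y'^I/D(I)$. The catalog consists of the pairs $(m,S)$ such that $m\le6\delta$ and $S$ is a nonempty level set $\{j:w^I_j>h\}$ for some $I\in[N]^{m-1}$. There are at most $N^m$ such sets for each $m$.

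Suppose $\phi(y)\ge2$. Expanding the exponential gives $\phi(y)=\sum_{m\ge0}\phi_m$, where $\phi_0\le1$ and, for $m\ge1$,

$$\phi_m=\frac1{m!}\sum_{I\in[N]^m}y^ID(I)=\frac1{m!}\sum_{I\in[N]^{m-1},\,D(I)>0}y^ID(I)\langle y,w^I\rangle.$$

There is a least $m$ with $\phi_m>3^{-m}$, and $m\ge1$. In the last expression, the terms with $\langle y,w^I\rangle\le m/6$ contribute at most $\phi_{m-1}/6\le3^{-m}/2$. The terms with $D(I)\le(6\delta)^{-m}$ contribute at most $\delta^m(6\delta)^{-m}\le3^{-m}/2$. Therefore some $I\in[N]^{m-1}$, with $w=w^I$, satisfies

$$\langle y,w\rangle>m/6,\qquad D(I)>(6\delta)^{-m}.$$

The first inequality implies $m<6\delta$. Since $\nu_I\le\nu/D(I)$, Jensen's inequality gives $e^{\|w\|^2}\le\mathcal E(\nu_I)\le2(6\delta)^{2m}$. Thus $\|w\|^2\le Cm\ell$.

Let $S_h=\{j:w_j>h\}$ and $h_0=1/(12\delta)$. Then

$$\int_{h_0}^1y(S_h)\,dh\ge\langle y,w\rangle-\delta h_0>m/12.$$

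By the Cauchy–Schwarz inequality and $\int_0^1h|S_h|\,dh=\|w\|^2/2$,

$$\int_{h_0}^1\kappa(m,S_h)\,dh\le\sqrt m\,\|w\|\{\log(12\delta)\}^{1/2}+m\le Cm\ell.$$

Hence $\kappa(m,S_h)\le C_1\ell\,y(S_h)$ for some $h$ and an absolute $C_1$. This $S_h$ is nonempty because its price is positive. QED.

Let $U=(|X_j|,|Y_j|)_{j\le N}$ under unit noise. Its law depends only on the absolute values of the coordinates of $\theta$.

**Lemma A.2:** *Under the hypotheses of Theorem 3.1 there is a randomized map from $U$ to catalogs with the following property. For every $\theta\in\Gamma_1$ and every $y$ with $0\le y\le|a\circ b|$ and $\|y\|_1=\delta$, the catalog serves $y$ with probability at least $1/4$.*

**Proof:** First consider a finitely supported prior on pairs $(\theta,y)$ with $\theta\in\Gamma_1$, $a,b\ge0$, $0\le y\le a\circ b$, and $\delta/2\le\|y\|_1\le\delta$. Apply Lemma A.1 to the posterior of $y$ given $U$. Taking the first suitable catalog in a fixed ordering makes the choice measurable. We claim that $y$ is served with probability at least $1/2$.

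Suppose not, and let $\lambda=9\ell$. A Gaussian tail bound gives $P(\max_j|X_jY_j|\le\lambda)\ge3/4$. So the event $F$, that this inequality holds and $y$ is not served, has probability at least $1/4$.

Define mixtures $\mathbb P_0$ and $\mathbb P_1$ as follows. Draw $(\theta,y)$ from the prior. Draw independent pairs of signs $(\varepsilon_j,\varepsilon_j')$ with uniform marginals, and use the parameter $(\varepsilon\circ a,\varepsilon'\circ b)\in\Gamma_1$. Under $\mathbb P_0$ the two signs in each pair are independent. Under $\mathbb P_1$ their correlation is $\rho_j=y_j/(\lambda a_jb_j)$, with $0/0=0$.

Given $(\theta,y)$, the density of $(X_j,Y_j)$ under $\mathbb P_1$, relative to pure noise, is proportional to

$$\cosh(a_jX_j)\cosh(b_jY_j)+\rho_j\sinh(a_jX_j)\sinh(b_jY_j).$$

Under $\mathbb P_0$ the second term is absent. Thus $(\theta,y,U)$ has the same law under both mixtures. Conditionally on it, the signs of the data are uniform under $\mathbb P_0$. Under $\mathbb P_1$ they have relative density $\prod_j(1+z_j\sigma_j)$, where

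$$\sigma_j=\operatorname{sign}(X_jY_j),\qquad z_j=\rho_j\tanh(a_j|X_j|)\tanh(b_j|Y_j|).$$

On $F$ we have $0\le z_j\le y_j$.

The measure $\mathbb P_1(Z\in\cdot\,,F)$ therefore has a density $g(U,\sigma)$ relative to the law of the data under $\mathbb P_0$. It is the average of $1_F\prod_j(1+z_j\sigma_j)$ over the posterior of $(\theta,y)$ given $U$. Let tildes denote a second, independent draw from that posterior. Averaging over $\sigma$ and applying Lemma A.1,

$$E_0g^2=E\Big[1_F1_{\tilde F}\prod_j(1+z_j\tilde z_j)\Big]\le E\big[1_F1_{\tilde F}e^{\langle y,\tilde y\rangle}\big]\le2.$$

For $G=\{T>\delta/(4\lambda)\}$ it follows that $\mathbb P_1(G\cap F)\le\{2\mathbb P_0(G)\}^{1/2}$.

Given $(\theta,y)$, the functional has mean zero under $\mathbb P_0$ and mean $\|y\|_1/\lambda\ge\delta/(2\lambda)$ under $\mathbb P_1$. In both cases its variance is at most $\sum_ja_j^2b_j^2\le Cq^2$. By (A.1) and Markov's inequality, $\mathbb P_0(G)$ and $\mathbb P_1(G^c)$ are at most $Cq\lambda/\delta$. Choose $C_0$ so that this is at most $.01$. Then $.24\le\sqrt{.02}$, a contradiction. The claim follows.

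Now let $\eta=1/(10N)$. Consider the finite set of pairs $(\theta,y)$ as above whose coordinates are all multiples of $\eta$. The vectors of serving probabilities achieved by randomized maps form a convex set. Some such vector has every coordinate above $.4$. Otherwise a separating hyperplane would give a prior contradicting the claim. We use a map achieving such a vector.

For a pair in the statement of the lemma, round $|a|$ and $|b|$ down to the grid, obtaining $\theta^\circ=(a^\circ,b^\circ)$. Round $\min(y,a^\circ\circ b^\circ)$ down to the grid, obtaining $y^\circ$. Then $y^\circ\le y$ and $\|y^\circ\|_1\ge\delta-3N\eta\ge\delta/2$. Any catalog serving $y^\circ$ serves $y$. The laws of $U$ under $\theta$ and $\theta^\circ$ differ in total variation by at most $\eta\sqrt{2N}/2\le.1$. QED.

**Proof of Theorem 3.1(b):** Fix $\theta\in\Gamma_1$ and put $v=|a\circ b|$, so that $\|v\|_1\le n/2$. Let $A=2C_1\ell^2\delta$ and $M=\lceil4An\rceil$. Then $\log M\le C\ell$.

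*Step 1: independent catalogs.* For the analysis only, draw $M$ independent catalogs from Lemma A.2 under $\theta$, and process them in order. At each stage let $v'$ be the restriction of $v$ to the coordinates not yet covered. If $\|v'\|_1\ge\delta$ and the current catalog serves $\delta v'/\|v'\|_1$, choose a serving entry $(m,S)$ and cover $S$. Otherwise choose nothing, at price zero.

A chosen entry removes a fraction $x=v'(S)/\|v'\|_1$ of the remaining mass and has price at most $C_1\ell\delta x$. The mass just before the last choice is at least $\delta$. The fractions therefore sum to at most $1+\log n\le2\ell$, and the total price is at most $A$. Since each price is at least one, there are at most $A$ choices.

While the remaining mass is at least $\delta$, each stage produces a choice with conditional probability at least $1/4$. So the probability that the final mass is at least $\delta$ is at most $4A/M\le1/n$. The expected final mass is at most $\delta+1/2$. Let $H$ be the nonrandom set of coordinates that are covered with probability at least $1/2$. Then

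$$(\mathrm A.2)\qquad v(H^c)\le2\delta+1\le3\delta.$$

Pick a stage uniformly at random, and take the conditional law of its choice given its catalog. This defines a randomized choice from a *single* catalog, depending on $\theta$. Its price never exceeds $A$, and

$$(\mathrm A.3)\qquad E\kappa\le A/M,\qquad P(j\in S)\ge1/(2M)\quad\text{for }j\in H.$$

*Step 2: catalogs from one observation.* Write the available observation as $\theta+\tau\xi$, where $\tau=1/(2\ell)$ and $\xi$ is standard normal in $\mathbb R^{2N}$. Form

$$Z^i=\theta+\tau\xi+\sqrt{1-\tau^2}\,\xi^i,\qquad i=1,\ldots,M',$$

with independent standard normal $\xi^i$, and compute a catalog from each. The number $M'$ is specified below. Each $Z^i$ has unit noise, and this construction does not use $\theta$. For the analysis, apply the choice in (A.3) independently to each catalog.

For $g\ge0$ put $\bar g(x)=Eg(\tau x+\sqrt{1-\tau^2}\,\xi^1)$ and $\|g\|_p=\{Eg(\xi)^p\}^{1/p}$. We use two inequalities:

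- $\|\bar g\|_{p'}\le\|g\|_p$ if $1<p\le p'$ and $\tau^2\le(p-1)/(p'-1)$ (Nelson, 1973).
- $\|\bar g\|_{p'}\ge\|g\|_p$ if $p'\le p<1$ and $\tau^2\le(1-p)/(1-p')$ (Borell, 1982).

Suppose $0\le g\le1$. If $Eg\le1/M$, take $p=1+1/\ell$ and $p'=\ell$ to get $\|\bar g\|_\ell\le M^{-\ell/(\ell+1)}\le C/M$. If $Eg\ge1/(2M)$, take $p=1-1/\ell$ and $p'=-\ell$ to get $\|\bar g\|_{-\ell}\ge(2M)^{-\ell/(\ell-1)}\ge c/M$. By Markov's inequality, after changing the constants, $\bar g(\xi)\le C/M$ in the first case and $\bar g(\xi)\ge c/M$ in the second. Each bound fails with probability at most $e^{-\ell}$.

Apply the first bound to $g(x)=E(\kappa/A\mid Z^1=\theta+x)$. Apply the second to $g(x)=P(j\in S\mid Z^1=\theta+x)$ for each $j\in H$. Outside an event of probability $(N+1)e^{-\ell}$, and conditionally on $\xi$, each choice has mean price at most $CA/M$ and covers any given $j\in H$ with probability at least $c/M$.

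The choices are independent given $\xi$. Take $M'=\lceil M\ell/c\rceil$. Then each $j\in H$ is missed by all choices with probability at most $e^{-\ell}$. Also $E\{\exp(\sum_i\kappa_i/A)\mid\xi\}\le e^{C\ell}$, because $0\le\kappa_i/A\le1$. Consequently, with probability at least $1-(2N+2)e^{-\ell}\ge1-4/n$, the pooled catalogs contain entries $(m_i,S_i)$ with

$$(\mathrm A.4)\qquad H\subset\bigcup_iS_i,\qquad\sum_i\kappa_i\le A',\qquad\text{where }A'=C\ell A.$$

*Step 3: the library.* The pool has at most $M'N^m\le e^{C\ell m}$ entries with first component $m$. For each power of two $k\in[1,2A']$, consider the unions of pooled entries that have $\sum m_i\le k$ and at most $2A'^2/k$ elements, including the empty union. An integer $m$ has $2^{m-1}$ compositions. So there are at most $e^{hk}$ such unions, for a fixed power of two $h\le C\ell$. Let these unions form $\mathcal L_{hk}$, and let all other families be $\{\emptyset\}$. Then (3.1) holds with $\Delta=2hA'\le C\ell^5q$.

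Assign each entry in (A.4) to the power of two $k$ satisfying

$$A'm_i/\kappa_i\le k<2A'm_i/\kappa_i.$$

Since $1\le m_i\le\kappa_i\le A'$, we have $1\le k\le2A'$. Also $m_i\le k\kappa_i/A'$ and $|S_i|\le\kappa_i^2/m_i\le2A'\kappa_i/k$. Summing these bounds shows that the union of the entries assigned to $k$ belongs to $\mathcal L_{hk}$. Thus a member of the library contains $H$, and (A.2) gives the conclusion. QED.

**Proof of Theorem 3.2:** Fix $k,k'$ and let $\Delta=\max(\Delta_k,\Delta_{k'})$, padding the shorter library with families $\{\emptyset\}$. For members $S=\bigcup S_d$ and $S'=\bigcup S_d'$, put

$$D_d=\Big(\bigcup_{d'\le d}S'_{d'}\Big)\setminus\Big(\bigcup_{d'\le d}S_{d'}\Big),\qquad D_{1/2}=\emptyset.$$

The increments $1_{D_d}-1_{D_{d/2}}$ sum to $1_{S'\setminus S}$. The increment at $d$ has entries in $\{0,\pm1\}$ and is supported on $S_d\cup S'_d$, which has at most $2\Delta^2/d$ elements. It takes at most $e^{4d}$ values as the members vary.

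The variables $X_jY_j-a_jb_j$ are independent, centered, and subexponential with an absolute constant. By Bernstein's inequality, a signed sum of $m$ of them exceeds $C(\sqrt{mx}+x)$ in absolute value with probability at most $2e^{-x}$. Take $x=5d+2\ell$, and use a union bound over increments, $d$, and $(k,k')$. The total failure probability is at most $2K^2e^{-2\ell}\sum_de^{-d}\le1/n$. The deviations, summed over $d$, are at most $C\Delta(\ell+\log\Delta)$. So for large $C_2$, simultaneously for all pairs of members,

$$|V(S'\setminus S)-\mu(\theta_{S'\setminus S})|\le P_k+P_{k'}.$$

On this event fix $S\in\mathcal S_k$ and put $e_S=\sum_{j\notin S}|a_jb_j|$. The value of (3.2) at $(k,S)$ is at most $P_k+e_S$. Hence $P_{\hat k}\le P_k+e_S$ and $|V(S\setminus\hat S)|\le2P_k+e_S$. It follows that

$$|\mu(\theta_{\hat S^c})|\le|\mu(\theta_{S\setminus\hat S})|+e_S\le4P_k+3e_S.$$

Finally, $|\hat S|^{1/2}\le\sqrt2\Delta_{\hat k}\le P_{\hat k}\le P_k+e_S$. QED.

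**Proof of Theorems 2.1 and 2.3:** By (2.4), it suffices to construct the rule in Theorem 2.3. Put $\ell=\log(nNK)$, $q_k=nQ_n(\Theta_k)+1$, and $\Gamma^k=\{\sqrt n\,\theta_{[N]}:\theta\in\Theta_k\}$. The zero estimator shows that $q_k\le2n$. Truncation stays within $\Theta_k$ by solidity, and the discarded coordinates can be simulated as pure noise. So Theorem 3.1 applies to $\Gamma^k$ with $q=q_k$.

Let $\omega=2\sqrt3\,\ell$. Multiply the first $N$ coordinates of the data by $\sqrt n/\omega$. By Gaussian randomization, split the result into three independent copies with mean $\theta'=\sqrt n\,\theta_{[N]}/\omega$ and noise standard deviation $\tau=1/(2\ell)$. The rule is as follows.

1. Let $S_0$ contain the indices at which either coordinate of the first copy exceeds $1/2$ in absolute value. In the other two copies, replace the coordinates in $S_0$ by fresh $N(0,\tau^2)$ noise. Their mean becomes $\theta''=\theta'_{S_0^c}$.
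2. From the second copy, construct the library of Theorem 3.1 for each $k$.
3. Add noise to the third copy to make its variance one, and apply (3.2), obtaining $\hat S_1$. Set $\hat S=S_0\cup\hat S_1$.

Suppose $\theta\in\Theta_k$, so that $\theta'\in\Gamma^k$. Let $F$ be the event that all noise coordinates of the first copy are at most $1/4$ in absolute value. Then $P(F^c)\le4Ne^{-\ell^2/8}\le C/(n^2N)$. On $F$, all coordinates of $\theta''$ lie in $[-1,1]$, and Theorem 3.1(a) gives $|S_0|\le Cq_k^2$ and $\|\theta''\|\le Cq_k$.

Apply Theorems 3.1(b) and 3.2, each conditionally on the preceding copies. Outside an event of probability $C/n$,

$$|\mu(\theta'_{\hat S^c})|+|\hat S|^{1/2}+\|\theta'_{\hat S^c}\|\le C\ell^6q_k.$$

Undoing the scaling and using Assumption 2 gives

$$L_n(\hat S,\theta)\le C\omega^2\ell^6q_k/n+2/n\le C\ell^8q_k/n.$$

For the exceptional event, note that always $L_n\le1+|\hat S|^{1/2}/n$ and $|\hat S_1|^{1/2}\le C\ell^5n$. Also $|S_0|^{1/2}$ is at most $Cn$ on $F$ and at most $\sqrt N$ elsewhere. The exceptional event therefore contributes at most $C\ell^5/n$ to the expectation. QED.

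**Proof of Theorem 4.1:** Constants may now depend on $s,t,\gamma,c_0$ and on the bounds assumed in (b) and (c). At a level of size $J$, the block size $D$ satisfies $J^{1-\gamma}\le D<2J^{1-\gamma}$.

(a) Put $s_0=\min(s,t)$, $J_0=n^{1/(1+2s_0)}$, and $J_1=n^x$, where $1/(2u)<x<1/(1-\gamma)$. Retain all levels of size at most $J_0$. At the remaining levels, all coordinates of $\sqrt n\,\theta$ lie in $[-1,1]$.

Consider the sets that contain one block from each level with $J_0<J\le J_1$. There are at most $\exp(C\log^2n)$ of them, and each has at most $CJ_1^{1-\gamma}$ elements. They fit into one family of a library of complexity $O(J_1^{(1-\gamma)/2}\log n)$. One of them contains the support of $b$ on these levels. The levels above $J_1$ contribute at most $CJ_1^{-u}$ to $\sum|a_jb_j|$. Applying Theorem 3.2 to the intermediate levels gives

$$B_n\le C\Big\{\frac{J_1^{(1-\gamma)/2}\log^2n+\sqrt{J_0}}n+J_1^{-u}+\frac{J_0^{-s_0}}{\sqrt n}\Big\}.$$

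Every term is $O(n^{-1/2-\epsilon})$ for some $\epsilon>0$, and $Q_n\le2B_n$.

(b) By (4.2) we can choose $x'$ with $\max\{1,2/(1+4t+\gamma)\}<x'<1/(2u)$. Take a level of size $J\asymp n^{x'}$ and set all other coefficients to zero. Multiply parameters, data, and estimators by $\sqrt n$. The coefficient bounds become

$$\alpha=c_0\sqrt nJ^{-s-1/2},\qquad\beta=c_0\sqrt nJ^{-t-1/2}.$$

We have $n/J\to0$, $\alpha\to0$, and $D\beta^4\to0$. The rescaled estimators have second moments at most $Cn$.

Let $\varepsilon$ be uniform on $\{-1,1\}^J$. Let $f(\varepsilon)=a-E_a\hat a$ at $a=\alpha\varepsilon$. For a block $G$, let $g_G(\varepsilon)=b-E_b\hat b$ at $b=\beta\varepsilon_G$. Let $\mathcal I$ be the collection of sets of odd size that lie within one block. For $I\in\mathcal I$ with $I\subset G$, define

$$A_I=E_\varepsilon[\varepsilon^IE_{\alpha\varepsilon}\hat a],\qquad B_I=E_\varepsilon[\varepsilon^IE_{\beta\varepsilon_G}\hat b].$$

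Let $e_I$ be the $j$th unit vector when $I=\{j\}$, and zero otherwise. Parseval's identity for the Walsh functions $\varepsilon^I$ gives

$$(\mathrm A.5)\qquad\frac12\sum_GE_\varepsilon\langle f(\varepsilon),g_G(\varepsilon)-g_G(-\varepsilon)\rangle=\sum_{I\in\mathcal I}\langle\alpha e_I-A_I,\beta e_I-B_I\rangle.$$

Under the mixture law of $X$, we have $A_I=E[\hat a\prod_{j\in I}\tanh(\alpha X_j)]$. These products are orthogonal, with second moments at most $\alpha^2(1+\alpha^2)$. Bessel's inequality gives $\sum_I\|A_I\|^2\le C\alpha^2n$.

Under $b=0$, we have $B_I=E[\hat b\,h_I(Y)]$, where

$$h_I(Y)=e^{-D\beta^2/2}\prod_{j\in I}\sinh(\beta Y_j)\prod_{j\in G\setminus I}\cosh(\beta Y_j).$$

The function $h_I$ is odd in the coordinates in $I$ and even in the others, so the $h_I$ are orthogonal. For large $n$,

$$Eh_I^2=\tanh(\beta^2)^{|I|}\cosh(\beta^2)^D\le2\beta^2.$$

Hence $\sum_I\|B_I\|^2\le C\beta^2n$. By the Cauchy–Schwarz inequality, (A.5) is at least $\alpha\beta(J-C\sqrt{Jn}-Cn)\ge\alpha\beta J/2$ for large $n$.

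There are $J/D$ blocks, so some parameter has product bias at least $\alpha\beta D/2$ in absolute value. In the original units this is at least $cJ^{-u}\ge c'n^{-x'u}$. Since $x'u<1/2$, part (b) follows.

(c) Use the same level, with $a=\alpha\varepsilon$, $b=\beta\varepsilon_G$, and $G$ uniformly distributed. Then $\mu(\theta_{\hat S^c})=\alpha\beta|G\setminus\hat S|$. Since $X$ is independent of $G$, we have $E|G\cap S_1|/D\le Cn/J\to0$.

Given $G$, the law of $Y$ has chi-square divergence $\cosh(\beta^2)^D-1\to0$ from pure noise. Therefore $E|G\cap S_2|/D\le Cn/J+o(1)\to0$. The average of $\mu(\theta_{\hat S^c})$ is thus at least $\alpha\beta D/2$ for large $n$, and the conclusion follows as in (b). QED.

## References

Balakrishnan, S., E.H. Kennedy, and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Balogh, J., R. Morris, and W. Samotij (2015). Independent sets in hypergraphs. *Journal of the American Mathematical Society* 28 669-709.

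Belloni, A., V. Chernozhukov, and C. Hansen (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies* 81 608-650.

Bickel, P.J. and Y. Ritov (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā* 50A 381-393.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180 225-234.

Bradic, J., V. Chernozhukov, W.K. Newey, and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, T.T. and M.G. Low (2005). Nonquadratic estimators of a quadratic functional. *Annals of Statistics* 33 2930-2956.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21 C1-C68.

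Cui, Y. and E.J. Tchetgen Tchetgen (2024). Selective machine learning of doubly robust functionals. *Biometrika* 111 517-535.

Donoho, D.L., R.C. Liu, and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18 1416-1437.

Donoho, D.L. and M. Nussbaum (1990). Minimax quadratic estimation of a quadratic functional. *Journal of Complexity* 6 290-323.

Frankston, K., J. Kahn, B. Narayanan, and J. Park (2021). Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* 194 475-495.

Goldenshluger, A. and O. Lepski (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Annals of Statistics* 39 1608-1632.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Ingster, Y.I. and I.A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* New York: Springer.

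Jia, Z. and Y. Polyanskiy (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28 1302-1338.

McGrath, S. and R. Mukherjee (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12 211-227.

Newey, W.K., F. Hsieh, and J. Robins (1998). Undersmoothing and bias corrected functional estimation. Working paper, MIT.

Newey, W.K. and J.M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3 1305-1321.

Saxton, D. and A. Thomason (2015). Hypergraph containers. *Inventiones Mathematicae* 201 925-992.

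Talagrand, M. (2005). *The Generic Chaining.* Berlin: Springer.

van der Laan, M.J. and S. Gruber (2010). Collaborative double robust targeted maximum likelihood estimation. *International Journal of Biostatistics* 6, Article 17.
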